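\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
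\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Maximally Correlated Principal Component Analysis\\ and Infinite Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximally Correlated Principal Component Analysis (MCPCA) transforms each coordinate of a random vector so that the $q$ largest eigenvalues of the resulting correlation matrix have maximal sum. Koyak, and later Feizi and Tse, showed that for Gaussian vectors the linear correlation matrix majorizes all nonlinear ones. We extend this theorem to infinitely divisible vectors. For every such vector we bound all MCPCA values in terms of the L\'evy triplet. We obtain full majorization, with arbitrary entrywise weights, for a class that includes Gaussian vectors, multivariate Poisson vectors and the values of any homogeneous L\'evy basis on arbitrary sets. In the Gaussian and Poisson cases we add a remainder term with optimal constant. We then prove a converse. For a law determined by its moments, weighted majorization holds for all overlapping sums of independent copies if and only if the law is infinitely divisible. Among sub-Gaussian laws, even the unweighted statement holds only for the Gaussian. For sums of random signs, the smallest linear eigenvalue can be near one while the smallest nonlinear eigenvalue is near zero. For overlapping sums of any law with finite variance, PCA still attains half of the MCPCA value.
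\end{abstract}

\section{Introduction}
The maximal correlation of two random variables $X_1$ and $X_2$ is the supremum of Pearson's correlation between $\phi_1(X_1)$ and $\phi_2(X_2)$ over all transformations with finite positive variance. For a Gaussian pair, linear transformations attain it \cite{lancaster}. For a vector $X=(X_1,\dots,X_p)$ with nonconstant coordinates, the corresponding object is the set of nonlinear correlation matrices
\[
\cK_X=\Big\{\bK_{\phi}=\big(\EE[\phi_i(X_i)\phi_j(X_j)]\big)_{i,j}:\ \EE[\phi_i(X_i)]=0,\ \EE[\phi_i(X_i)^2]=1\Big\},
\]
where the $\phi_i$ are Borel functions. Write $s_q(\bK)$ for the sum of the $q$ largest eigenvalues of $\bK$. Maximally Correlated Principal Component Analysis (MCPCA) \cite{feizi} is the optimization
\begin{equation}\label{eq:mcpca}
\rho_q^*(X)=\sup_{\bK\in\cK_X}s_q(\bK).
\end{equation}

Let $\bK_X$ be the Pearson correlation matrix of $X$. The main theorem of Feizi and Tse \cite[Theorem 2]{feizi} states that, for Gaussian $X$,
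\begin{equation}\label{eq:major}
\bK\prec\bK_X\qquad\text{for all }\bK\in\cK_X,
\end{equation}
where $\prec$ denotes majorization of eigenvalues. Ordinary PCA therefore solves \eqref{eq:mcpca} for every $q$. Their proof expands the $\phi_i$ in Hermite polynomials, and most distributions have no comparable expansion.

We study which other distributions satisfy \eqref{eq:major}, and which satisfy the stronger weighted statement
\begin{equation}\label{eq:wmajor}
\bW\odot\bK\prec\bW\odot\bK_X\qquad\text{for all }\bK\in\cK_X\text{ and all symmetric }\bW .
\end{equation}
Here $\odot$ is the entrywise product, so \eqref{eq:wmajor} also covers correlation matrices that have been tapered or restricted to the edges of a graph. Our results are the following.
\begin{itemize}
\item For every infinitely divisible vector we bound $\rho_q^*$ by the Ky Fan norm of an operator built from the L\'evy triplet. For Gaussian vectors this bound is \eqref{eq:major}. We also give an exact criterion for a factorization that implies \eqref{eq:wmajor} (Theorem \ref{thm:id}). This solves MCPCA for every $q$ for multivariate Poisson vectors and for homogeneous L\'evy bases (Corollary \ref{cor:opt}).
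\item For Gaussian and Poisson vectors we strengthen \eqref{eq:major} by a remainder term with optimal constant. Under an eigengap it identifies all optimizers (Theorem \ref{thm:stable}).
\item For sums of i.i.d.\ copies of a variable $Y$ over arbitrary finite index sets, we prove the following.
\begin{itemize}
\item If $Y$ is determined by its moments, \eqref{eq:wmajor} holds for all index sets if and only if $Y$ is infinitely divisible (Theorem \ref{thm:iff}).
\item If $\EE\exp(|Y|^{1+\epsilon})<\infty$ for some $\epsilon>0$, \eqref{eq:major} holds for all index sets if and only if $Y$ is Gaussian (Theorem \ref{thm:unweighted}).
\item For every $Y$ with finite variance, $s_q(\bK_X)\le\rho_q^*\le 2s_q(\bK_X)$ (Theorem \ref{thm:two}).
\end{itemize}
\end{itemize}

\subsection{Prior Work}
Optimization \eqref{eq:mcpca} was considered before \cite{feizi} by Koyak \cite{koyak}, who already proved that the identity is optimal for Gaussian vectors. De Leeuw \cite{deleeuw} showed that transformations which make all bivariate regressions linear are stationary for such problems. The matrix inequality behind \eqref{eq:major} is due to Bapat and Sunder \cite{bapat}.

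For two sums of i.i.d.\ variables, linear functions attain the maximal correlation. Dembo, Kagan and Shepp \cite{dks} proved this for nested sums and Yu \cite{yu} for arbitrary overlaps. Bryc, Dembo and Kagan \cite{bdk} treated infinite variance.

The closest work to ours is that of Guo and Zhang \cite{guo}, on the largest and smallest eigenvalues of $\bW\odot\bK$ for nonnegative weights. They show that linear functions are extremal for pairwise Gaussian vectors and for nested sums. For sums over arbitrary sets they prove this for the largest eigenvalue. For the smallest eigenvalue they need a condition on the sets, which holds when the sets share an element. We control all partial sums of eigenvalues. We also show that their condition cannot be dropped in general and that, among laws determined by their moments, it can be dropped exactly for the infinitely divisible ones.

Chang and Chen \cite{chang} computed the maximal correlation between the two components of a planar L\'evy process. For $p=2$, the bound in Theorem \ref{thm:id}(i) follows from their result. The covariance factorization \eqref{eq:factor} that we use is a Fourier form of the identity of Houdr\'e, P\'erez-Abreu and Surgailis \cite{hps}.

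\subsection{Notation}
Matrices are bold capitals. $\bI$ is the identity, $\bJ$ is the all-one matrix, and $\langle\bA,\bB\rangle=\Tr(\bA\bB^T)$. We write $\bA\preceq\bB$ if $\bB-\bA$ is positive semidefinite. A correlation matrix is a positive semidefinite matrix with unit diagonal. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p=\lambda_{\min}$. For symmetric matrices, $\bA\prec\bB$ means that the traces agree and $s_q(\bA)\le s_q(\bB)$ for all $q$. It implies $\lambda_{\min}(\bA)\ge\lambda_{\min}(\bB)$. For a bounded positive operator $T$ on a Hilbert space, $s_q(T)$ is the supremum of $\Tr(ZT)$ over finite rank $Z$ with $0\preceq Z\preceq I$ and $\Tr Z\le q$. For positive semidefinite matrices the two definitions agree. The standard basis vectors are $e_i$, and $1_G$ is the indicator vector of a set $G$. We use Schur's theorem, that entrywise products of positive semidefinite matrices are positive semidefinite, without comment.

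\section{Schur Domination and Matrix Majorization}
For a correlation matrix $\bR$, put $\cC_{\bR}=\{\bR\odot\bC:\bC\succeq0\}$. This convex cone is invariant under $\bK\mapsto\bD\bK\bD$ for diagonal $\bD$. It is closed, because $\bC$ and $\bR\odot\bC$ have the same diagonal, so that $\bC$ stays bounded when $\bR\odot\bC$ does.

\begin{definition}
A random vector $X$ is \emph{dominated} by $\bR$ if $\cK_X\subset\cC_{\bR}$.
\end{definition}

The majorization in the next lemma is from \cite{bapat}. We add a remainder, using a standard eigengap argument (see, e.g., \cite{vu}).

\begin{lemma}\label{lem:schur}
Let $\bA$ be symmetric and let $\bC$ be a correlation matrix. For $q<p$, let $\bP$ be the orthogonal projection onto $q$ leading eigenvectors of $\bA$. Then
\[
s_q(\bA)-s_q(\bA\odot\bC)\ \ge\ \frac{\lambda_q(\bA)-\lambda_{q+1}(\bA)}{2}\sum_{i,j}\bP_{ij}^2\,(1-\bC_{ij}^2).
\]
In particular $\bA\odot\bC\prec\bA$. If $X$ is dominated by $\bR$, then $\bW\odot\bK\prec\bW\odot\bR$ for all $\bK\in\cK_X$ and all symmetric $\bW$.
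\end{lemma}
\begin{proof}
Choose a projection $\bQ$ of rank $q$ with $s_q(\bA\odot\bC)=\langle\bQ,\bA\odot\bC\rangle=\langle\bZ,\bA\rangle$, where $\bZ=\bQ\odot\bC$. Both $\bZ$ and $\bI-\bZ=(\bI-\bQ)\odot\bC$ are positive semidefinite, and $\Tr\bZ=q$. The diagonal entries $z_r$ of $\bZ$ in the eigenbasis of $\bA$ therefore lie in $[0,1]$ and sum to $q$. Hence
\[
s_q(\bA)-\langle\bZ,\bA\rangle=\sum_{r\le q}\lambda_r(1-z_r)-\sum_{r>q}\lambda_rz_r\ge(\lambda_q-\lambda_{q+1})\big(q-\langle\bZ,\bP\rangle\big).
\]
The inequality follows from $\langle\bZ,\bP\rangle=\langle\bQ,\bP\odot\bC\rangle\le\frac12\big(q+\sum\bP_{ij}^2\bC_{ij}^2\big)$ and $\sum\bP_{ij}^2=q$. The traces of $\bA$ and $\bA\odot\bC$ agree, which gives the majorization. For the last claim take $\bA=\bW\odot\bR$.
\end{proof}

\section{MCPCA for Infinitely Divisible Random Vectors}
\subsection{Problem Formulation}
Let $X$ be infinitely divisible with nonconstant coordinates. By the L\'evy--Khintchine formula \cite{sato}, $\EE e^{\ii\xi\cdot X}=e^{\Psi(\xi)}$ with
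\[
\Psi(\xi)=\ii b\cdot\xi-\tfrac12\xi^T\bS\xi+\int\big(e^{\ii\xi\cdot u}-1-\ii\,\xi\cdot u\,\mathbf 1\{|u|\le1\}\big)\,\nu(du).
\]
Here $\bS\succeq0$ is the Gaussian part and $\nu$ is the L\'evy measure. We assume no moments. For $t>0$, let $X^{(t)}$ have exponent $t\Psi$, so that $X=X^{(1)}$.

In the real Hilbert space $\cH=\RR^p\oplus L^2(\nu)$, consider the closed subspaces
\[
\cH_i=\Big\{\big(a\,\bS^{1/2}e_i,\ h(u_i)\big):\ a\in\RR,\ h(0)=0,\ \textstyle\int h(u_i)^2\,d\nu<\infty\Big\}.
\]
Let $T$ be the sum of the orthogonal projections onto $\cH_1,\dots,\cH_p$. We call the Gram matrix of vectors $g_1\in\cH_1,\dots,g_p\in\cH_p$ a \emph{L\'evy matrix}. Its entries have the form
\begin{equation}\label{eq:levy}
a_ia_j\bS_{ij}+\int h_i(u_i)h_j(u_j)\,\nu(du).
\end{equation}
For Gaussian $X$ each $\cH_i$ is a line, and $T$ has the same eigenvalues as $\bK_X$.

Our main non-Gaussian example is a \emph{homogeneous L\'evy basis} on a measure space $(E,\mu)$. This is an additive random set function $\Lambda$, independent on disjoint sets, with $\EE e^{\ii\theta\Lambda(A)}=e^{\mu(A)\psi(\theta)}$, where $\psi$ is the exponent of a nonconstant infinitely divisible variable. Gamma, negative binomial, compound Poisson and stable noises are of this type.

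\subsection{Global MCPCA Optimizers}
The following theorem reduces the problem from the law of $X$ to its triplet.

\begin{theorem}\label{thm:id}
Let $X$ be infinitely divisible with nonconstant coordinates.
\begin{itemize}
\item[(i)] $\rho_q^*(X)\le s_q(T)$ for $1\le q\le p$.
\item[(ii)] A correlation matrix $\bR$ dominates $X^{(t)}$ for every $t>0$ if and only if every L\'evy matrix lies in $\cC_{\bR}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:opt}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $X$ is Gaussian and $\bR=\bK_X$;
\item[(b)] $X$ is infinitely divisible with Poisson marginals and $\bR=\bK_X$;
\item[(c)] $X_i=\Lambda(A_i)$ for a homogeneous L\'evy basis and any sets with $0<\mu(A_i)<\infty$, and $\bR_{ij}=\mu(A_i\cap A_j)/\sqrt{\mu(A_i)\mu(A_j)}$.
\end{itemize}
Then $\bW\odot\bK\prec\bW\odot\bR$ for all $\bK\in\cK_X$ and all symmetric $\bW$, and $\rho_q^*(X)=s_q(\bR)$ for all $q$. If the variances are finite, then $\bR=\bK_X$ and linear transformations are globally optimal.
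\end{corollary}

We prove the theorem through the next lemma.

\begin{lemma}\label{lem:cone}
Consider the covariance matrices of $\big(f_i(X^{(t)}_i)\big)_{i=1}^p$, over all $t>0$ and all square integrable $f_i$. They generate the same closed convex cone as the L\'evy matrices.
\end{lemma}
\begin{proof}
Define $g(\xi)=(\ii\,\bS^{1/2}\xi,\ e^{\ii\xi\cdot u}-1)$ in the complexification of $\cH$. Inner products and covariances are conjugate linear in the second argument. The L\'evy--Khintchine formula gives
\[
L(\xi,\eta):=\langle g(\xi),g(\eta)\rangle=\Psi(\xi-\eta)-\Psi(\xi)-\overline{\Psi(\eta)}.
\]
Consequently
\begin{equation}\label{eq:factor}
\Cov\big(e^{\ii\xi\cdot X^{(t)}},e^{\ii\eta\cdot X^{(t)}}\big)=t\,L(\xi,\eta)\,\Phi_t(\xi,\eta),\qquad
\Phi_t(\xi,\eta)=e^{t\Psi(\xi)}\,\overline{e^{t\Psi(\eta)}}\,\sum_{n\ge1}\frac{(tL(\xi,\eta))^{n-1}}{n!}.
\end{equation}
The kernel $L$ is positive semidefinite, and hence so is $\Phi_t$.

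Let $f_i(x)=\sum_\theta c_{i\theta}e^{\ii\theta x}$ be real-valued trigonometric polynomials, with finitely many real frequencies $\theta$. On the finite set of points $\theta e_i$, write $t\Phi_t(\xi,\eta)=\sum_sw_s(\xi)\overline{w_s(\eta)}$ as a finite sum. By \eqref{eq:factor},
\[
\Cov\big(f_i(X_i^{(t)}),f_j(X_j^{(t)})\big)=\sum_s\langle g_{is},g_{js}\rangle,\qquad g_{is}=\sum_\theta c_{i\theta}\,w_s(\theta e_i)\,g(\theta e_i).
\]
The real and imaginary parts of $g_{is}$ lie in $\cH_i$. Taking real parts in this identity expresses the covariance matrix as a finite sum of L\'evy matrices. By uniqueness of Fourier transforms, trigonometric polynomials are dense in $L^2$ of any probability measure on $\RR$. This proves one inclusion.

For the other, note that $\Phi_t\to1$ as $t\to0$. Thus $t^{-1}$ times the covariance matrix above converges to the Gram matrix of the vectors
\[
\sum_\theta c_{i\theta}\,g(\theta e_i)=\big(f_i'(0)\,\bS^{1/2}e_i,\ f_i(u_i)-f_i(0)\big)\in\cH_i .
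\]
It remains to show that such vectors are dense in $\cH_i$. If $(a\bS^{1/2}e_i,h(u_i))\in\cH_i$ is orthogonal to all of them, then
\[
\ii a\bS_{ii}\theta+\int(e^{\ii\theta u_i}-1)h(u_i)\,d\nu=0\qquad\text{for all }\theta .
\]
A second difference in $\theta$ with step $\tau$ gives $\int e^{\ii\theta u_i}(1-\cos\tau u_i)h(u_i)\,d\nu=0$. The function $(1-\cos\tau u_i)h(u_i)$ is integrable by Cauchy--Schwarz, so it vanishes almost everywhere. Taking $\tau=1$ and $\tau=\sqrt2$, and recalling $h(0)=0$, we get $h(u_i)=0$ almost everywhere. Then $a\bS_{ii}=0$, and the vector is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Every covariance matrix in Lemma \ref{lem:cone} equals $\bD\bK\bD$ for some diagonal $\bD$ and some $\bK\in\cK_{X^{(t)}}$. Part (ii) follows, since $\cC_{\bR}$ is a closed convex cone invariant under these maps.

For part (i), use Lemma \ref{lem:cone} to approximate $\bK\in\cK_X$ by finite sums of L\'evy matrices, and rescale these to have unit diagonal. By continuity of $s_q$ we may assume
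\[
\bK_{ij}=\sum_s\langle g_{is},g_{js}\rangle,\qquad g_{is}\in\cH_i,\qquad\sum_s\|g_{is}\|^2=1 .
\]
Let $V:\bigoplus_i\cH_i\to\cH$ be the summation map on the external direct sum, so that $VV^*=T$. Define $A_s:\RR^p\to\bigoplus_i\cH_i$ by $A_sc=(c_ig_{is})_i$. Then $\bK=\sum_sA_s^*V^*VA_s$ and $\sum_sA_s^*A_s=\bI$. Also $\sum_sA_sA_s^*\preceq I$, because this operator is block diagonal and each block is positive with trace one.

For a projection $\bQ$ of rank $q$, the operator $Z=\sum_sA_s\bQ A_s^*$ therefore satisfies $0\preceq Z\preceq I$ and $\Tr Z=q$. The polar decomposition gives a partial isometry $U$ with $V^*V=U^*TU$. Hence
\[
\langle\bQ,\bK\rangle=\Tr(ZV^*V)=\Tr(UZU^*T)\le s_q(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
In case (a), $\nu=0$. In case (b), $\bS=0$ and $\nu$ is carried by $\{0,1\}^p$, so $h_i(u_i)=h_i(1)u_i$ and $\int u_iu_j\,d\nu=\Cov(X_i,X_j)$. In both cases every L\'evy matrix equals $\bD\bK_X\bD$ for a diagonal $\bD$, and so lies in $\cC_{\bR}$.

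In case (c), let $\sigma^2$ and $\nu_0$ be the Gaussian variance and L\'evy measure of $\psi$. For nonempty $S\subset\{1,\dots,p\}$, let $A_S$ be the set of points that belong to $A_i$ exactly for $i\in S$. Then $X=\sum_S\Lambda(A_S)1_S$ with independent terms. Thus $\bS=\sigma^2\sum_S\mu(A_S)1_S1_S^T$, and $\nu$ is the sum of the images of $\mu(A_S)\nu_0$ under $x\mapsto x1_S$. Since $h_i(0)=0$, the entry \eqref{eq:levy} equals
\[
\mu(A_i\cap A_j)\Big(\sigma^2a_ia_j+\int h_ih_j\,d\nu_0\Big).
\]
The second factor is a Gram matrix, so every L\'evy matrix again lies in $\cC_{\bR}$.

Theorem \ref{thm:id}(ii) and Lemma \ref{lem:schur} now give the majorization in all three cases. With finite variances, $\bR=\bK_X\in\cK_X$, and the remaining claims follow.

If the variance in (c) is infinite, we show that $\bR$ lies in the closure of $\cK_X$, as is done for nested sums in \cite{bdk,guo}. Put $g_0(\theta)=(\ii\sigma\theta,e^{\ii\theta x}-1)\in\mathbb C\oplus L^2(\nu_0)$, which is nonzero for small $\theta>0$. As $\theta\to0$ we have $\Phi_1(\pm\theta e_i,\pm\theta e_j)\to1$, so \eqref{eq:factor} yields
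\[
\Cov(\cos\theta X_i,\cos\theta X_j)=\mu(A_i\cap A_j)\,\|\mathrm{Re}\,g_0(\theta)\|^2+o\big(\|g_0(\theta)\|^2\big).
\]
The same formula holds for the sine with $\mathrm{Im}\,g_0(\theta)$. For each $\theta$ choose the function for which this norm is larger. The resulting correlation matrices converge to $\bR$.
\end{proof}

\subsection{Uniqueness and Stability of Optimizers}
Majorization shows that linear transformations are optimal. The next theorem bounds the loss incurred by any other choice. For a feasible $\phi$, let $\delta_i=1-\mathrm{Corr}(\phi_i(X_i),X_i)^2$, the squared $L^2$ distance from $\phi_i$ to the affine functions.

\begin{theorem}\label{thm:stable}
Let $X$ be as in Corollary \ref{cor:opt}(a) or (b), with $\bK_X=(\rho_{ij})$. Let $q<p$, and let $\bP$ be the projection onto $q$ leading eigenvectors of $\bK_X$. Then
\begin{equation}\label{eq:stable}
s_q(\bK_X)-s_q(\bK_\phi)\ \ge\ \frac{\lambda_q(\bK_X)-\lambda_{q+1}(\bK_X)}{2}\sum_{i,j}\delta_i\,\bP_{ij}^2\,(1-\rho_{ij}^2),
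\end{equation}
and the constant $1/2$ cannot be increased. If $\lambda_q(\bK_X)>\lambda_{q+1}(\bK_X)$ and $|\rho_{ij}|<1$ for $i\ne j$, then $\phi$ is optimal if and only if $\phi_i$ is almost surely affine for every $i$ with $0<\bP_{ii}<1$.
\end{theorem}
\begin{proof}
Let $(\pi_{in})_{n\ge0}$ be the orthonormal basis of Hermite or Charlier polynomials for $X_i$. We have $\EE[\pi_{in}(X_i)\pi_{jn'}(X_j)]=\rho_{ij}^n\mathbf 1\{n=n'\}$. For Gaussians see \cite{lancaster}. In the Poisson case compare coefficients in
\[
\EE\big[(1+s)^{X_i}e^{-s\EE X_i}(1+t)^{X_j}e^{-t\EE X_j}\big]=e^{st\Cov(X_i,X_j)}.
\]
As in \cite{feizi}, expand $\phi_i=\sum_{n\ge1}a_{in}\pi_{in}$. Then $\bK_\phi=\bK_X\odot\bC$ for the correlation matrix $\bC_{ij}=\sum_na_{in}a_{jn}\rho_{ij}^{n-1}$, where $0^0=1$. By Cauchy--Schwarz,
\[
\bC_{ij}^2\le\sum_{n\ge1}a_{in}^2\rho_{ij}^{2n-2}\le1-\delta_i+\delta_i\rho_{ij}^2 ,
\]
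and Lemma \ref{lem:schur} gives \eqref{eq:stable}. For $p=2$, $q=1$, $\rho_{12}=\rho\in(0,1)$ and $\phi_i=\pi_{i2}$, the two sides are $\rho(1-\rho)$ and $\rho(1-\rho)(1+\rho)/2$. Their ratio tends to one as $\rho\to1$.

Since $\sum_{j\ne i}\bP_{ij}^2=\bP_{ii}(1-\bP_{ii})$, optimality forces $\delta_i=0$ whenever $0<\bP_{ii}<1$. Conversely, suppose these $\phi_i$ are affine. Sign changes preserve the spectrum, so we may take them to be increasing. Then $\bK_\phi$ and $\bK_X$ agree wherever $\bP_{ij}\ne0$, and $s_q(\bK_\phi)\ge\langle\bP,\bK_\phi\rangle=s_q(\bK_X)$.
\end{proof}

\section{MCPCA for Overlapping Sums of I.I.D.\ Random Variables}
\subsection{Problem Formulation}
Let $Y$ be nonconstant with finite variance. Let $(Y_k)$ be an infinite family of independent copies, and put $S_G=\sum_{k\in G}Y_k$. A \emph{design} is a list $G_1,\dots,G_p$ of nonempty finite index sets, with repetitions allowed. It defines
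\[
X_i=S_{G_i},\qquad(\bK_X)_{ij}=\frac{n_{ij}}{\sqrt{n_in_j}},\qquad n_{ij}=|G_i\cap G_j|,\quad n_i=|G_i|.
\]

When $Y$ has all moments, let $\kappa_j$ be its cumulants and $\kappa(z)=\sum_{j\ge1}\kappa_jz^j/j!$. Series in $z$ and $w$ are formal unless stated otherwise, and expectations are taken coefficientwise. Define the Appell polynomials $a_j^{(m)}$, which are monic of degree $j$, by
\[
\sum_{j\ge0}a_j^{(m)}(x)\frac{z^j}{j!}=e^{zx-m\kappa(z)}.
\]
The series $\zeta_k(z)=e^{zY_k-\kappa(z)}-1$ has mean zero and no constant term. Put
\[
E_G(z)=e^{zS_G-|G|\kappa(z)}=\prod_{k\in G}\big(1+\zeta_k(z)\big).
\]
By independence,
\begin{equation}\label{eq:gamma}
\EE[E_G(z)E_{G'}(w)]=e^{|G\cap G'|\,\Gamma(z,w)},\qquad
\Gamma(z,w)=\kappa(z+w)-\kappa(z)-\kappa(w)=\sum_{j,k\ge1}\kappa_{j+k}\frac{z^jw^k}{j!\,k!}.
\end{equation}

\subsection{Weighted Majorization Characterizes Infinite Divisibility}
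The hypothesis of the next theorem holds, for example, whenever $\EE e^{c|Y|}<\infty$ for some $c>0$.

\begin{theorem}\label{thm:iff}
Suppose that $Y$ has all moments and that they determine its law. The following are equivalent.
\begin{itemize}
\item[(i)] $Y$ is infinitely divisible.
\item[(ii)] The weighted majorization \eqref{eq:wmajor} holds for every design.
\item[(iii)] $\lambda_{\min}(\bW\odot\bK)\ge\lambda_{\min}(\bW\odot\bK_X)$ for every design, every $\bK\in\cK_X$ and every symmetric $\bW$ with nonnegative entries.
\end{itemize}
\end{theorem}

For the converse direction we construct weights that extrapolate covariances from positive integer overlaps to an infinitesimal overlap. These weights have both signs, so we first remove the sign restriction in (iii).

\begin{lemma}\label{lem:sign}
Assume (iii) and fix a design. Let $\bA\succeq0$ satisfy $\bA_{ij}=0$ whenever $n_{ij}=0$. Then
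\[
\sum_{i,j:\ n_{ij}>0}\bA_{ij}\,\frac{\bK_{ij}}{(\bK_X)_{ij}}\ge0\qquad\text{for every }\bK=\bK_\phi\in\cK_X .
\]
\end{lemma}
\begin{proof}
Choose $\tau\ge0$ so that $\bA'=(|\bA_{ij}|)+\tau\bI\succeq0$. List each $G_i$ twice, with labels $(i,\sigma)$ for $\sigma=\pm1$, and use the transformation $\sigma\phi_i$ at $(i,\sigma)$. The matrix with entries $\bA'_{ij}+\sigma\sigma'\bA_{ij}$ is positive semidefinite, has nonnegative entries, and vanishes where $n_{ij}=0$. It is therefore the entrywise product of a nonnegative $\bW$ with the linear correlation matrix of the doubled design. By (iii), the product of $\bW$ with the nonlinear correlation matrix is positive semidefinite too. The sum of its entries is four times the sum in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Corollary \ref{cor:opt}(c) with counting measure shows that (i) implies (ii), and (ii) implies (iii). Assume (iii).

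Fix an odd integer $m$ and an integer $n\ge2$. For $x\in\{1,\dots,n\}^m$, let $G_x=\{(k,x_k):1\le k\le m\}$. Then $|G_x\cap G_y|$ is the number of coordinates in which $x$ and $y$ agree. With the $n\times n$ matrix $\bB=(\bJ-\bI)/(n-1)$, set
\[
\bA=\bB^{\otimes m}+(\bI-\bB)^{\otimes m}+\frac{1}{n-1}\,\bI .
\]
The eigenvalues of $\bB$ are $1$ and $-1/(n-1)$. Hence $\bB^{\otimes m}\succeq-\bI/(n-1)$ and $\bI-\bB\succeq0$, so $\bA\succeq0$. If $x$ and $y$ agree nowhere, then $\bA_{xy}=0$ because $m$ is odd. If they agree in $t\ge1$ coordinates, then
\[
\bA_{xy}=\Big(\frac{-1}{n-1}\Big)^{m-t}+\frac{\mathbf 1\{t=m\}}{n-1}.
\]
For each $x$ there are $\binom mt(n-1)^{m-t}$ such $y$.

Take any $c\in\RR^m$ and let $f=\sum_{j=1}^mc_ja_j^{(m)}$. Since $\Gamma^r$ is divisible by $z^r$, equation \eqref{eq:gamma} shows that
\[
\Cov\big(f(S_{G_x}),f(S_{G_y})\big)=t\,\gamma(t),\qquad t=|G_x\cap G_y|.
\]
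Here $\gamma$ is a polynomial of degree at most $m-1$ that does not depend on $n$, and
\[
\gamma(0)=\sum_{j,k=1}^mc_jc_k\,\kappa_{j+k}.
\]

We claim that $\gamma(0)\ge0$. If the variance $m\gamma(m)$ is zero, then $\gamma$ vanishes at $1,\dots,m$, and so identically. Otherwise standardize $f$ and apply it to every coordinate. The ratio in Lemma \ref{lem:sign} is then $\gamma(t)/\gamma(m)$, and the lemma gives
\[
0\le\sum_{t=1}^m(-1)^{m-t}\binom mt\gamma(t)+\frac{\gamma(m)}{n-1}=\gamma(0)+\frac{\gamma(m)}{n-1}.
\]
The equality holds because the $m$-th finite difference of $\gamma$ vanishes and $m$ is odd. Letting $n\to\infty$ proves the claim.

Thus every Hankel matrix $(\kappa_{j+k})_{j,k=1}^m$ is positive semidefinite. By Hamburger's theorem \cite{akhiezer}, there is a positive measure $\omega$ on $\RR$ with $\int x^j\,d\omega=\kappa_{j+2}$ for all $j\ge0$. By Kolmogorov's formula \cite{lukacs}, the exponent
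\[
\ii\kappa_1\theta+\int\frac{e^{\ii\theta x}-1-\ii\theta x}{x^2}\,\omega(dx)
\]
defines an infinitely divisible law. Differentiating at $\theta=0$ shows that its cumulants are $\kappa_1,\kappa_2,\dots$. It has the moments of $Y$, so it is the law of $Y$.
\end{proof}

\subsection{Majorization without Weights}
The preceding proof depends on the choice of weights. For light-tailed laws, a more elaborate design can take their place.

\begin{theorem}\label{thm:unweighted}
Suppose that $M(z)=\EE e^{zY}$ is finite for all real $z$.
\begin{itemize}
\item[(i)] If $\lambda_{\min}(\bK)\ge\lambda_{\min}(\bK_X)$ for every design and every $\bK\in\cK_X$, then the entire function $M$ has no zeros in $\mathbb C$.
\item[(ii)] If $\EE\exp(|Y|^{1+\epsilon})<\infty$ for some $\epsilon>0$, then \eqref{eq:major} holds for every design if and only if $Y$ is Gaussian.
\item[(iii)] If $Y$ is uniform on $\{-1,1\}$, then for every $\epsilon>0$ there are a design and a matrix $\bK\in\cK_X$ with $\lambda_{\min}(\bK_X)>1-\epsilon$ and $\lambda_{\min}(\bK)<\epsilon$.
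\end{itemize}
\end{theorem}

All three parts use one construction. Fix positive integers $m,N,n$ with $n\ge mN$, and disjoint index sets $G_0$ and $H$ of sizes $m$ and $n$. For $0\le t\le m$, call $G\subset G_0\cup H$ \emph{balanced of type $t$} if $|G\cap G_0|=t$ and $|G\cap H|=tN$. Let $\cV$ be the linear span of the variables $S_G^j$ with $G$ balanced and $j\ge0$, and put
\[
\beta=\frac{n}{mN^2+n}.
\]

\begin{lemma}\label{lem:design}
Let $f$ be a polynomial with $\Var f(S_{G_0})>0$, let $Z\in\cV$, and let $\epsilon>0$. There are a design and a matrix $\bK\in\cK_X$ such that
\[
\lambda_{\min}(\bK_X)\ge1-\beta,\qquad\lambda_{\min}(\bK)\le\frac{\Var(f(S_{G_0})-Z)}{\Var f(S_{G_0})}+\epsilon .
\]
\end{lemma}
\begin{proof}
Up to a constant, $Z=\sum_{j=1}^rf_j(S_{G_j})$ with polynomials $f_j$ and nonempty balanced sets $G_j$. Choose $k$ with $k/(k+m+n)\ge1-\beta$. For $1\le j\le r$ and $1\le l\le\ell$, take sets $Q_{jl}$ of size $k$, disjoint from each other and from $G_0\cup H$. The design consists of $G_0$ and the sets $G_{jl}=G_j\cup Q_{jl}$.

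The matrix $\bK_X$ is the Gram matrix of the vectors $v_G=1_G/\sqrt{|G|}$, for $G$ in the design. Put $x=1_{G_0}-N^{-1}1_H$. The vectors $x/\|x\|$ and $v_{Q_{jl}}$ are orthonormal. The first is orthogonal to every design vector except $v_{G_0}$, and $\langle x,v_{G_0}\rangle^2/\|x\|^2=1-\beta$. The vector $v_{Q_{jl}}$ is orthogonal to every design vector except $v_{G_{jl}}$, and the squared inner product with that one is $k/(k+|G_j|)\ge1-\beta$. Bessel's inequality gives $\|\sum_Gc_Gv_G\|^2\ge(1-\beta)\sum_Gc_G^2$, which is the first bound.

On polynomials, the linear map that sends $h$ to $s\mapsto\EE\,h(s+S_{Q_{jl}})$ preserves degrees and leading coefficients, so it is invertible. Let $\tilde f_j$ be the preimage of $f_j$. For fixed $j$, the variables $\tilde f_j(S_{G_{jl}})-f_j(S_{G_j})$ are centered, identically distributed and uncorrelated. Hence
\[
D_\ell=f(S_{G_0})-\frac1\ell\sum_{j,l}\tilde f_j(S_{G_{jl}})
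\]
satisfies $\Var D_\ell\to\Var(f(S_{G_0})-Z)$ as $\ell\to\infty$. Write $D_\ell-\EE D_\ell=\sum_Gc_G\phi_G(S_G)$ with standardized $\phi_G$, taking $c_G=0$ for constant terms. Since $c_{G_0}^2=\Var f(S_{G_0})$, we get $\lambda_{\min}(\bK_\phi)\le\Var D_\ell/\Var f(S_{G_0})$. Now take $\ell$ large.
\end{proof}

We next exhibit elements of $\cV$. For a finite set $G$, let $\bar e_r(G;z)$ be the average of $\prod_{k\in F}\zeta_k(z)$ over the subsets $F\subset G$ of size $r$. It is divisible by $z^r$. For $1\le j\le|G|$, define
\[
U_j(G)=\partial_z^j\Big|_{z=0}\ \sum_{r=1}^{j}\frac{(-1)^{r-1}}{r}\,\bar e_r(G;z).
\]
This is the centered version of Fisher's $k$-statistic of order $j$, although we use only the displayed formula.

\begin{lemma}\label{lem:kstat}
For $1\le j\le m$, the variable $Z_j=U_j(G_0)+N\,U_j(H)$ belongs to $\cV$. For every $k\ge1$,
\[
\Cov\big(a_k^{(m)}(S_{G_0}),Z_j\big)=\kappa_{j+k}.
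\]
\end{lemma}
\begin{proof}
The average of $E_G(z)$ over the balanced sets of type $t$ equals
\[
\sum_{r=0}^m\sum_{s=0}^n\binom tr\binom{tN}s\,\bar e_r(G_0;z)\,\bar e_s(H;z).
\]
Its $j$-th derivative at $z=0$ lies in $\cV$ for $t=0,\dots,m$. This derivative involves only terms with $r+s\le j$, so it is a polynomial in $t$ of degree at most $m$. By interpolation, all its coefficients lie in $\cV$. Terms with $r,s\ge1$ are divisible by $t^2$, and for $r\ge1$ the coefficient of $t$ in $\binom tr$ is $(-1)^{r-1}/r$. The coefficient of $t$ is therefore $Z_j$.

The variable $U_j(H)$ is independent of $S_{G_0}$, while $\EE[\bar e_r(G_0;z)E_{G_0}(w)]=(e^{\Gamma(z,w)}-1)^r$. By the logarithmic series, $\sum_{r=1}^j(-1)^{r-1}(e^\Gamma-1)^r/r$ equals $\Gamma$ modulo $z^{j+1}$. Differentiating $j$ times in $z$ and $k$ times in $w$ at zero gives $\kappa_{j+k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unweighted}]
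(i) Apply the hypothesis and Lemma \ref{lem:design} to all real multiples of a given $Z\in\cV$. We obtain $\Var(f(S_{G_0})-\tau Z)\ge(1-\beta)\Var f(S_{G_0})$ for all $\tau$, and hence
\begin{equation}\label{eq:angle}
\Cov\big(f(S_{G_0}),Z\big)^2\le\beta\,\Var f(S_{G_0})\,\Var Z .
\end{equation}
This also holds when $f(S_{G_0})$ is constant.

Fix $k,m\ge1$ and let $n=mN$, so that $\beta=1/(N+1)$. Put $c_j=\binom mj\EE Y^{m-j}$. The generating function of the Appell polynomials gives $\sum_{j=1}^mc_ja_j^{(1)}(y)=y^m-\EE Y^m$. Take
\[
f=a_k^{(m)},\qquad Z=\sum_{j=1}^mc_jZ_j .
\]
Products of the $\zeta$'s over distinct index sets are orthogonal. In $\sum_jc_jU_j(H)$, the term with $r=1$ is the average of $Y_l^m-\EE Y^m$ over $l\in H$. Each term with $r\ge2$ is an average of $\binom nr$ orthogonal variables whose variance does not depend on $n$. Thus, as $N\to\infty$,
\[
\Var Z=O(1)+N^2\Big(\frac{\Var(Y^m)}{n}+O(n^{-2})\Big),\qquad\text{so}\qquad\beta\Var Z\to\frac{\Var(Y^m)}{m}.
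\]
By \eqref{eq:gamma}, $\Var f(S_{G_0})$ is a polynomial in $m$ of degree at most $k$. Now \eqref{eq:angle} and Lemma \ref{lem:kstat} give
\begin{equation}\label{eq:taylor}
\Big|\sum_{j=1}^m\binom mj\,\EE[Y^{m-j}]\,\kappa_{j+k}\Big|\le C_k\,m^{k/2}\big(\EE Y^{2m}\big)^{1/2}\qquad\text{for all }m\ge1,
\end{equation}
where $C_k$ does not depend on $m$.

The sum on the left is the $m$-th derivative at zero of the meromorphic function
\[
F_k(z)=M(z)\Big(\big(M'/M\big)^{(k-1)}(z)-\kappa_k\Big).
\]
We have $(\EE Y^{2m})^{1/2}/m!\le2^m\big(\EE Y^{2m}/(2m)!\big)^{1/2}$, and the $m$-th root of the right side tends to zero because $M$ is entire. By \eqref{eq:taylor}, the Taylor series of $F_k$ has infinite radius of convergence, so $F_k$ has no poles. If $M$ had a zero of order $d$, then $(M'/M)^{(k-1)}$ would have a pole of order exactly $k$ there, and $F_{d+1}$ would have a pole. Hence $M$ has no zeros.

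(ii) Gaussian laws satisfy \eqref{eq:major} by Corollary \ref{cor:opt}. Conversely, the bound $|zy|\le|y|^{1+\epsilon}+|z|^{1+1/\epsilon}$ shows that $M$ has finite order. By (i) and Hadamard's factorization theorem, $M$ is the exponential of a polynomial. Marcinkiewicz's theorem \cite{lukacs} says that if a characteristic function is the exponential of a polynomial, then the degree is at most two. So $Y$ is Gaussian.

(iii) Here $\zeta_k(z)=Y_k\tanh z$. Take $m=2$, $G_0=\{1,2\}$ and $f(s)=s^2/2-1$, so that $f(S_{G_0})=Y_1Y_2$. By Lemma \ref{lem:kstat}, $\cV$ contains
\[
Z=-Z_2=Y_1Y_2+N\binom n2^{-1}\sum_{\{k,l\}\subset H}Y_kY_l ,
\]
and $\Var(Y_1Y_2-Z)=N^2/\binom n2$. Let $N=r^2$ and $n=r^3$ with $r\to\infty$. This variance and $\beta=1/(2r+1)$ both tend to zero, and Lemma \ref{lem:design} gives the result.
\end{proof}

\subsection{Bounds for Arbitrary Summands}
By Theorem \ref{thm:unweighted}, every bounded nonconstant $Y$ violates \eqref{eq:major} for some design. The gain of MCPCA over PCA is nevertheless bounded, uniformly in the law, the design and $q$.

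\begin{theorem}\label{thm:two}
For every nonconstant $Y$ with finite variance, every design and every $q$,
\[
s_q(\bK_X)\le\rho_q^*(X)\le2\,s_q(\bK_X).
\]
If the sets $G_i$ share an element, or are intervals of integers, then \eqref{eq:wmajor} holds.
\end{theorem}
\begin{proof}
The lower bound holds because $\bK_X\in\cK_X$. Each $\phi_i(S_{G_i})$ is a centered symmetric function of i.i.d.\ variables. Its Hoeffding decomposition \cite{efron} reads
\[
\phi_i(S_{G_i})=\sum_{r=1}^{n_i}\ \sum_{F\subset G_i,\,|F|=r}h_{ir}\big((Y_k)_{k\in F}\big),
\]
where $h_{ir}$ is symmetric and has mean zero in each argument. Set $h_{ir}=0$ for $r>n_i$. Terms with different $F$ are orthogonal, so
\[
\bK_\phi=\sum_{r\ge1}\bN_r\odot\bH_r,\qquad(\bN_r)_{ij}=\binom{n_{ij}}r,
\]
where $\bH_r$ is the Gram matrix of $h_{1r},\dots,h_{pr}$. Each $\bN_r$ is also a Gram matrix, since it counts common subsets of size $r$, and $\bN_0=\bJ$.

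The identity $t\binom tr=(r+1)\binom t{r+1}+r\binom tr$ yields both
\[
r\bN_r\preceq\bN_1\odot\bN_{r-1}\qquad\text{and}\qquad r\bN_r\preceq\bN_1\odot\bN_r .
\]
Let $\bD_r$ be diagonal with entries $r/(n_i+1)$, and put
\[
\bF_r=\frac1r\Big((\bI-\bD_r)\bN_{r-1}(\bI-\bD_r)+\bD_r\bN_r\bD_r\Big)\succeq0 .
\]
From $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ we get
\[
\bN_r\preceq2(\bI-\bD_r)\bN_r(\bI-\bD_r)+2\bD_r\bN_r\bD_r\preceq2\,\bN_1\odot\bF_r .
\]
For $r\le n_i$, the relation $(n_i+1-r)\binom{n_i}{r-1}=r\binom{n_i}r$ gives $(\bF_r)_{ii}=\binom{n_i}r/(n_i+1)$. Hence $\bF=\sum_r\bF_r\odot\bH_r$ is positive semidefinite, $\bF_{ii}=1/(n_i+1)$, and $\bK_\phi\preceq2\bN_1\odot\bF$. The matrix $(\sqrt{n_in_j}\,\bF_{ij})$ has diagonal entries below one. Raising them to one produces a correlation matrix $\bC$ with $\bK_\phi\preceq2\bK_X\odot\bC$. Lemma \ref{lem:schur} gives the upper bound.

For the last claim we shrink each set by one element, following the idea behind the condition in \cite{guo}. Delete the common element, or the largest element of each interval. The new intersections have sizes $\max(n_{ij}-1,0)$, so the corresponding matrices $\bN'_r\succeq0$ satisfy $r\bN_r=\bN_1\odot\bN'_{r-1}$. Thus $\bK_\phi=\bN_1\odot\sum_rr^{-1}\bN'_{r-1}\odot\bH_r$ lies in $\cC_{\bK_X}$, and Lemma \ref{lem:schur} applies.
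\end{proof}

\section{Discussion}
The Gaussian majorization theorem is one case of a statement about L\'evy triplets: the nonlinear covariance matrices of an infinitely divisible vector lie in the closed cone generated by its Gaussian part and its jumps. This solves MCPCA for every $q$ in many models with counts, skewness or heavy tails. For overlapping i.i.d.\ sums whose law is determined by its moments, infinite divisibility is exactly what weighted majorization requires. The distinction cannot be seen with two sums, where linear functions are optimal for every law with finite variance.

Three questions remain open here. For the unweighted statement \eqref{eq:major}, our classification is complete only under the tail condition of Theorem \ref{thm:unweighted}(ii), and we do not know whether some heavier-tailed law satisfies \eqref{eq:major} for all designs without being infinitely divisible. We have not decided whether the moment hypothesis in Theorem \ref{thm:iff} can be removed. We also do not know the best constant in Theorem \ref{thm:two}; it is greater than one and at most two.

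\end{document}
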